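\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\newcommand{\NEXP}{\mathsf{NEXP}}
\newcommand{\EXP}{\mathsf{EXP}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\vote}{\mathsf{vote}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\title{The Two Exchange Graphs of a Pair of Matroid Bases\\
Have No Good Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two disjoint bases of a matroid define two bipartite graphs, which record
the single-element exchanges available to each base. Cs\'aji, Kir\'aly and
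Yokoi solved the maximum popular matching problem for arbitrary matroids by
finding a new relation between these graphs: an inequality between their
perfect matchings, for weights that come from a linear order. We ask for a
description of all such relations, and show that no efficiently checkable one
exists. Deciding whether two explicitly given bipartite graphs are the
exchange graphs of a pair of bases in some matroid is $\NEXP$-complete.
Hence, unconditionally, this problem is neither in $\NP$ nor in $\coNP$.
It is also $\NEXP$-complete to decide, for given integer weights and a given
integer $d$, whether some matroid violates their inequality by at least $d$.
\end{abstract}

\section{Introduction}

Let $A$ and $B$ be disjoint bases of a matroid $M$. Their \emph{exchange
graphs} are the bipartite graphs with edge sets
\[
E_A=\{ab\in A\times B: A-a+b \text{ is a base}\},\qquad
E_B=\{ab\in A\times B: B+a-b \text{ is a base}\}.
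\]
Taken one at a time, these graphs are well understood. Brualdi \cite{Bru}
showed that each has a perfect matching. Conversely, every bipartite graph
with a perfect matching occurs as $E_A$: take the columns of $[\,I\mid X\,]$,
where $X$ is a generic matrix whose support is the given graph.

The relation between the two graphs is much less clear, and it is central to
popular matchings with matroid constraints. In the model of Kamiyama
\cite{Kam}, an agent who holds $A$ evaluates a challenger $B$ by voting along
a perfect matching of $E_A$, whereas an agent who holds $B$ uses $E_B$. In a
weakly base orderable matroid the two graphs share a perfect matching, and
Kamiyama solved the maximum popular matching problem under this assumption.
A shared perfect matching is already missing in the cycle matroid of $K_4$.
Take the spanning trees $(a_0,a_1,a_2)=(23,12,34)$ and
$(b_0,b_1,b_2)=(14,13,24)$. Then $E_A$ contains all pairs except $a_1b_2$ and
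$a_2b_1$, while $E_B$ contains all pairs except $a_1b_1$ and $a_2b_2$.

Cs\'aji, Kir\'aly and Yokoi \cite{CKY} removed the assumption by proving a
relation that holds in every matroid. If $w(ab)=1$ when $a\prec b$ in a
linear order on $A\cup B$, and $w(ab)=0$ otherwise, then
\begin{equation}\label{eq:cky}
\max\{w(N): N \text{ a perfect matching of } E_A\}\ \ge\
\min\{w(N): N \text{ a perfect matching of } E_B\}.
\end{equation}
They suggested that this relation may be useful elsewhere in matroid theory.
Other relations between $E_A$ and $E_B$ follow from symmetric exchange
\cite{Bru} and from multiple exchange \cite{Gre}; see \cite{BS,OS} for recent
work on exchanges between two bases. One would like to know the complete
list. Which pairs $(E_A,E_B)$ occur, and what remains of \eqref{eq:cky} for
other weights?

We prove that \emph{there is no complete list whose conditions can be
checked efficiently}. In the following theorem the input is a pair of
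ordinary graphs, with no oracle and no succinct encoding.

\begin{theorem}\label{thm:main}
Given disjoint sets $A,B$ of equal size and $G_A,G_B\subseteq A\times B$,
each of the following problems is $\NEXP$-complete.
\begin{itemize}
\item[(a)] Is there a matroid on $A\cup B$ with bases $A$ and $B$ such that
$E_A=G_A$ and $E_B=G_B$?
\item[(b)] Is there a matroid on $A\cup B$ with bases $A$ and $B$ such that
$E_A\subseteq G_A$ and $E_B\subseteq G_B$?
\end{itemize}
\end{theorem}

A negative instance of (b) is an exchange theorem: it says that in every
matroid, at least one exchange from a specified list is feasible. For weakly
base orderable matroids, (b) only asks whether $G_A\cap G_B$ has a perfect
matching. For matroids representable over a fixed finite field, both problems
are in $\NP$.

The same complexity appears in inequality \eqref{eq:cky} itself. For
$w\colon A\times B\to\mathbb Z$, let $\gap(M,w)$ be the right-hand side of
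\eqref{eq:cky} minus the left-hand side. Let $\delta(w)$ be the maximum of
$\gap(M,w)$ over all matroids $M$ on $A\cup B$ with bases $A$ and $B$. If
$w(ab)$ is the margin by which an agent prefers $b$ to $a$, then $\gap(M,w)$
is the quantity $\vote(A,B)+\vote(B,A)$ of \cite{CKY}, computed with these
margins. Their theorem says that $\delta(w)=0$ when $w$ comes from a linear
order.

\begin{theorem}\label{thm:weights}
Given $w\colon A\times B\to\mathbb Z$ and an integer $d$, it is
$\NEXP$-complete to decide whether $\delta(w)\ge d$. This holds even if $w$
takes at most five distinct values and all numbers are polynomially bounded
in $|A|$.
\end{theorem}

Completeness refers to polynomial-time many-one reductions. The following
consequence does not depend on any unproved hypothesis.

\begin{corollary}\label{cor:nogood}
None of the three problems above belongs to $\NP$ or to $\coNP$.
\end{corollary}
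\begin{proof}
The nondeterministic time hierarchy theorem \cite{SFM} gives $\NP\ne\NEXP$.
If an $\NEXP$-complete problem were in $\coNP$, then $\coNP=\EXP=\NEXP$.
As $\EXP$ is closed under complement, we would again get $\NP=\NEXP$.
\end{proof}

Thus, take any family of necessary conditions on $(E_A,E_B)$ whose violations
have short witnesses that one polynomial-time algorithm can check, such as
\eqref{eq:cky} for all linear orders. Infinitely many pairs of graphs satisfy
all these conditions and come from no matroid.

The proof goes through systems of requirements of the form ``$v$ is spanned
by $\Gamma(v)$'', a matroid version of the guessing games of Riis
\cite{Riis}. The main step packs an arbitrary such system, together with a
lower bound on its rank, into the fundamental circuits of only two bases. The
closest earlier constructions that we know are the reductions from network
coding to index coding \cite{ESG,EEL}. They add an independent mask to each
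message, and abstract matroids have no such addition. We instead put a large
auxiliary set into each base, and let the spans of these two sets overlap in
rank so much that submodularity imposes almost nothing between the two sides.
A gadget modelled on $K_4$, which plays the role of the butterfly network
\cite{ACLY}, then stops the auxiliary sets from spanning everything.

To show that the systems themselves are hard, we pass through an integer
version of the submodular extension problem studied in \cite{SV,BK}. We also
use a sharing gadget similar to that of Dougherty and Zeger \cite{DZ}.

Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:main} derives
Theorem~\ref{thm:main} from a hardness lemma, which is proved in
Section~\ref{sec:dep}. Section~\ref{sec:weights} proves
Theorem~\ref{thm:weights}.

\section{Exchange graphs and polymatroids}\label{sec:prelim}

A \emph{polymatroid} on a finite set $S$ is an integer-valued, nondecreasing,
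submodular function $r$ on $2^S$ with $r(\emptyset)=0$. We identify a matroid
with its rank function; see \cite{Sch} for background. Write
$r(X\mid Y)=r(X\cup Y)-r(Y)$. We say that $Y$ \emph{spans} $X$ if
$r(X\mid Y)=0$, and that $X$ is \emph{skew} to $Y$ if $r(X\mid Y)=r(X)$. In
the latter case, contracting $X$ does not change the rank of any set spanned
by $Y$.

Note that $E_A\subseteq G_A$ if and only if every $b\in B$ is spanned by its
neighbors in $G_A$. Likewise, $E_B\subseteq G_B$ if and only if every
$a\in A$ is spanned by its neighbors in $G_B$. We use two classical exchange
properties and two standard polymatroid constructions.

\begin{proposition}[\cite{Bru,Gre}]\label{prop:exchange}
\leavevmode
\begin{itemize}
\item[(a)] For any bases $A,A'$, there is a bijection
$\varphi\colon A\setminus A'\to A'\setminus A$ such that every
$A-a+\varphi(a)$ is a base.
\item[(b)] For disjoint bases $A,B$ and any $X\subseteq A$, there is
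$Y\subseteq B$ such that $(A\setminus X)\cup Y$ and $(B\setminus Y)\cup X$
are bases.
\end{itemize}
\end{proposition}

\begin{proposition}[\cite{Hel,Lov}]\label{prop:free}
Let $r$ be a polymatroid on $S$.
\begin{itemize}
\item[(a)] For $F\subseteq S$ and an integer $0\le k\le r(F)$, the formula
$r(X+p)=\min\{r(X)+k,\ r(X\cup F)\}$ extends $r$ to a polymatroid on $S+p$.
\item[(b)] Replace each $x\in S$ by a block $S_x$ of $r(x)$ new elements.
Then
\[
Y\mapsto\min_{X\subseteq S}
\Bigl(r(X)+\bigl|Y\setminus\textstyle\bigcup_{x\in X}S_x\bigr|\Bigr)
\]
is a matroid, in which $\bigcup_{x\in X}S_x$ has rank $r(X)$ for every
$X\subseteq S$.
\end{itemize}
\end{proposition}

We call $p$ a \emph{free element of rank $k$ in $F$}, and the matroid in (b)
the \emph{expansion} of $r$. An expansion has no loops, because its blocks
are independent.

Several of our functions are defined on a disjoint union $S\cup L$ by giving
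$r_W(X)=r(X\cup W)$ for each $W\subseteq L$. Submodularity can be tested on
two added elements at a time. Hence $r$ is submodular if and only if the
following hold:
\begin{itemize}
\item[(S1)] every $r_W$ is submodular;
\item[(S2)] $r_{W+l}-r_W$ is nonincreasing for all $W\subseteq L$ and
$l\in L\setminus W$;
\item[(S3)] $W\mapsto r_W(X)$ is submodular for every $X\subseteq S$.
\end{itemize}
A submodular function is nondecreasing if it attains its maximum on the whole
ground set.

\begin{lemma}\label{lem:ext}
Let $r$ be a polymatroid on $S$, and let $L$ be disjoint from $S$. Let
$c\colon 2^L\to\mathbb Z$ and $\theta\colon 2^L\to2^S$ be nondecreasing, with
$c(\emptyset)=0$ and $\theta(\emptyset)=\emptyset$. Suppose that
\begin{equation}\label{eq:ext}
r\bigl(\theta(W\cup W')\mid\theta(W)\cup\theta(W')\bigr)
\le c(W)+c(W')-c(W\cup W')-c(W\cap W')
\end{equation}
for all incomparable $W,W'\subseteq L$. Then
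$r(X\cup W)=c(W)+r(X\cup\theta(W))$ extends $r$ to a polymatroid on $S\cup L$.
\end{lemma}
\begin{proof}
Monotonicity is clear, and \eqref{eq:ext} is trivial for comparable sets.
We have
\[
r(X\cup\theta(W))+r(X'\cup\theta(W'))\ge
r\bigl(X\cup X'\cup\theta(W)\cup\theta(W')\bigr)
+r\bigl((X\cap X')\cup\theta(W\cap W')\bigr).
\]
The first term on the right is at least $r(X\cup X'\cup\theta(W\cup W'))$
minus the left-hand side of \eqref{eq:ext}. Submodularity follows.
\end{proof}

As an example, let $x\in S$, $k=r(x)$ and $|L|=m\ge2$. Put
$c(W)=k\min\{|W|,m-1\}$, $\theta(L)=\{x\}$, and $\theta(W)=\emptyset$ for
$W\ne L$. For incomparable $W,W'$, both sides of \eqref{eq:ext} are $k$ if
$W\cup W'=L$, and $0$ otherwise. We call the new elements \emph{shares} of
$x$. Each share has rank $k$, the shares together span $x$, and $x$ together
with any $m-1$ shares spans the last one. The total rank grows by $(m-1)k$.

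\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

A \emph{dependency system} $(V,\Gamma,\rho)$ consists of a finite set $V$,
nonempty sets $\Gamma(v)\subseteq V-v$ $(v\in V)$ whose union is $V$, and an
integer $1\le\rho\le|V|$. A \emph{solution} is a matroid on $V$ in which
$\Gamma(v)$ spans $v$ for every $v$.

An instance of \textsc{Succinct 3Sat} is a 3CNF formula $\Phi$, given by a
Boolean circuit that maps the index of a clause to its three literals.
Deciding its satisfiability is $\NEXP$-complete \cite{PY,Pap}.

\begin{lemma}\label{lem:dep}
From $\Phi$ one can compute in polynomial time a dependency system
$(V,\Gamma,\rho)$ with the following properties. If $\Phi$ is satisfiable,
there is a loopless solution of rank exactly $\rho$. Otherwise, every
solution has rank less than $\rho$.
\end{lemma}

We postpone the proof to Section~\ref{sec:dep}, and now encode an arbitrary
dependency system by two bases.

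For each $v\in V$, let $U_v$ consist of two new copies of every element of
$\Gamma(v)$; we call the two copies \emph{twins}. Let $U$ be the disjoint
union of the sets $U_v$, and let $\pi\colon U\to V$ send each copy to its
original. Thus $\pi(U)=V$. Put $s=|U|+|V|$ and $R=2s$. Take further disjoint
sets with
\[
|P|=|P'|=|K|=|Q|=\rho,\qquad |Z_A|=R-|U|-\rho,\qquad |Z_B|=R-|V|-\rho,
\]
and let
\[
A=U\cup P\cup P'\cup Z_A,\qquad B=V\cup K\cup Q\cup Z_B.
\]
Both sets have size $R+\rho$. Call a matroid on $A\cup B$ \emph{admissible}
if $A$ and $B$ are bases and the following requirements hold.
\begin{equation}\label{eq:table}
\begin{array}{ll|ll}
\text{part of }B&\text{is spanned by}&\text{part of }A&\text{is spanned by}\\
\hline
v\in V& U_v\cup P\cup P'\cup Z_A & u\in U&\{\pi(u)\}\cup K\cup Z_B\\
K& P\cup P' & P& B\\
Q& U\cup P\cup Z_A & P'& V\cup Q\cup Z_B\\
Z_B& U\cup Z_A & Z_A& V\cup Z_B
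\end{array}
\end{equation}
These requirements say precisely that $E_A$ and $E_B$ are contained in two
explicit graphs.

\begin{lemma}\label{lem:sound}
If an admissible matroid exists, then there is a solution of rank at least
$\rho$.
\end{lemma}

\begin{lemma}\label{lem:complete}
From $(V,\Gamma,\rho)$ one can compute two subsets of $A\times B$ in
polynomial time such that, if there is a loopless solution of rank $\rho$,
then they are the exchange graphs of an admissible matroid.
\end{lemma}

We first check that these lemmas give the theorem.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Both problems are in $\NEXP$, since one can guess the whole rank function and
test it. For hardness, apply Lemmas~\ref{lem:dep} and~\ref{lem:complete} to
$\Phi$. Delete from the resulting graphs all edges not allowed by
\eqref{eq:table}, and call what remains $G_A$ and $G_B$.

If $\Phi$ is satisfiable, nothing is deleted, and some matroid has $E_A=G_A$
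and $E_B=G_B$. Conversely, a matroid with bases $A,B$ that satisfies
$E_A\subseteq G_A$ and $E_B\subseteq G_B$ is admissible. Then $\Phi$ is
satisfiable by Lemmas~\ref{lem:sound} and~\ref{lem:dep}. So the same
reduction works for (a) and (b).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sound}]
Contract $Z_A\cup Z_B$ in an admissible matroid, and let $r$ be the resulting
rank function. Since $A$ was a base and $U\cup Z_A$ spanned $Z_B$, we have
$r(P\cup P'\mid U)=2\rho$. In the same way, $r(K\cup Q\mid V)=2\rho$.

After the contraction, $U\cup V\cup P$ spans $Q$, and hence also $P'$.
Therefore
\[
2\rho\le r(V\cup P\mid U)\le r(V)+\rho.
\]
So $r(V)\ge\rho$, and the total rank is at least
$r(V)+r(K\cup Q\mid V)\ge3\rho$.

Now contract $P\cup P'$ as well. The remaining matroid has rank at least
$\rho$ and is spanned by $U$. The elements of $K$ have become loops, so each
$u\in U$ is spanned by $\pi(u)$. Hence $V$ is spanning. Each $v\in V$ is
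spanned by $U_v$, and therefore by $\Gamma(v)$. The restriction to $V$ is the
required solution.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:complete}]
Let $h$ be a loopless solution of rank $\rho$. We construct an admissible
matroid from $h$, and then show that its exchange graphs can be computed
without knowing $h$.

For $X\subseteq U\cup V$, write
\[
I=X\cap V,\qquad J=\pi(X\cap U),\qquad T=\{v\in V: U_v+v\subseteq X\}.
\]
Take three new elements $\alpha,\beta,\kappa$, which will become
$Z_A,Z_B,K$. For $W\subseteq\{\alpha,\beta,\kappa\}$, define
$r(X\cup W)=t_W+f_W(X)$ by the following table.
\[
\begin{array}{c|l|l||c|l|l}
W&t_W&f_W(X)&W&t_W&f_W(X)\\ \hline
\emptyset&0&|X|&\kappa&\rho&|X|\\
\alpha&R-|U|-\rho&|X|-|T|+h(T)&\alpha\kappa&R-|U|&|X|-|T|\\
\beta&R-|V|-\rho&|I\cup J|+h(I\cap J)&\beta\kappa&R-|V|&|I\cup J|\\
\alpha\beta&R-2\rho&h(I)+h(J)&\alpha\beta\kappa&R-\rho&h(I\cup J)
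\end{array}
\]

\begin{claim}
The function $r$ is a polymatroid of rank $R$.
\end{claim}
\begin{proof}
In this proof, spanning refers to $h$. Adding an element $x\notin X$ to $X$
increases each $f_W$ by $0$ or $1$. For four of the functions, the increase
is $0$ exactly in the following situations.
\begin{itemize}
\item $f_{\alpha\kappa}$: the element $x$ completes a set $U_v+v$.
\item $f_\alpha$: it completes a set $U_v+v$, and $T$ spans $v$.
\item $f_{\beta\kappa}$: the set $I\cup J$ does not change.
\item $f_\beta$: either $I$ and $J$ do not change, or one of them gains an
element that already lies in the other and is spanned by $I\cap J$.
\end{itemize}
Each condition persists when $X$ is enlarged by elements other than $x$. So
these four functions are submodular. The other four are clearly matroid rank
functions. This proves (S1).

The marginal rank of $\kappa$ over $X$, $X+\alpha$, $X+\beta$ and
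$X+\alpha+\beta$ is, respectively,
\begin{equation}\label{eq:kappa}
\rho,\qquad \rho-h(T),\qquad \rho-h(I\cap J),\qquad
\rho-\bigl(h(I)+h(J)-h(I\cup J)\bigr).
\end{equation}
These are nonincreasing in $X$, which gives (S2) for $l=\kappa$. For
$l\in\{\alpha,\beta\}$, we must show that if adding $x$ leaves $f_W$
unchanged, then it leaves $f_{W+l}$ unchanged. This is vacuous for
$W\subseteq\{\kappa\}$. For $f_\beta$ and $f_{\beta\kappa}$ it is immediate
from the list above. For $f_\alpha$ and $f_{\alpha\kappa}$, suppose that $x$
completes $U_v+v$. If $x\in U_v$, its twin is already in $X$, so $I$ and $J$
do not change. If $x=v$, then $J\supseteq\Gamma(v)$ spans $v$, so
$f_{\alpha\beta\kappa}$ does not change. If moreover $T$ spans $v$, then so
does $I\supseteq T$, and $f_{\alpha\beta}$ does not change. This proves (S2).

Both $T$ and $I\cap J$ are spanned by $I$ and also by $J$. Hence their ranks
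are at most $h(I)+h(J)-h(I\cup J)$. So the values in \eqref{eq:kappa} do not
increase when $\alpha$ or $\beta$ is added, which gives the inequalities of
(S3) for the pairs $\alpha,\kappa$ and $\beta,\kappa$. For the pair
$\alpha,\beta$ and $W\subseteq\{\kappa\}$, we have
\[
t_{W+\alpha}+t_{W+\beta}-t_W-t_{W+\alpha+\beta}=R-s=s.
\]
This is enough, because $f_W\le s$, $f_{W+\beta}\ge0$, and
$f_{W+\alpha+\beta}\le f_{W+\alpha}$ by (S2).

Finally, no value of $r$ exceeds $R$, which is its value on the whole ground
set.
\end{proof}

Next we attach the gadget. The set $Z=\{\alpha,\beta\}$ has rank $R-2\rho$.
Each of $Z\cup U$, $Z\cup V$ and $Z+\kappa$ has rank $R-\rho$, and the union
of any two of them has rank $R$. Apply Lemma~\ref{lem:ext} with
$L=\{p,p',q^+\}$, with $c(W)=\rho$ for all $W\ne\emptyset$, and with
\begin{gather*}
\theta(\{p\})=\theta(\{p'\})=\emptyset,\qquad \theta(\{q^+\})=Z,\qquad
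\theta(L)=U\cup V\cup Z\cup\{\kappa\},\\
\theta(\{p,p'\})=\{\kappa\},\qquad \theta(\{p,q^+\})=Z\cup U,\qquad
\theta(\{p',q^+\})=Z\cup V.
\end{gather*}
If $W,W'$ are nonempty and disjoint, the right-hand side of \eqref{eq:ext} is
$\rho$. The left-hand side is also $\rho$, by $r(\kappa)=\rho$ and the ranks
just listed. If $W,W'$ are distinct sets of size two, both sides are $0$. So
the lemma applies, and the total rank becomes $R+\rho$.

Add a free element $q$ of rank $\rho$ in $\{q^+\}$, delete $q^+$, and let $M$
be the expansion. The elements of $U\cup V$ have rank one and keep their
names. The blocks of $\alpha,\beta,\kappa,p,p',q$ have the right sizes to be
called $Z_A,Z_B,K,P,P',Q$.

\begin{claim}
The matroid $M$ is admissible.
\end{claim}
\begin{proof}
We have $r(U+\alpha+\kappa)=r(V+\beta+\kappa)=R$. It follows that
$U+\alpha+p+p'$ and $V+\beta+\kappa+q$ have rank $R+\rho$, so $A$ and $B$ are
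bases.

By construction, $\{p,p'\}$ spans $\kappa$. This gives the second row of
\eqref{eq:table}. Together with the formulas for $f_{\alpha\kappa}$ and
$f_{\beta\kappa}$, it gives the first row. The last row holds because
$U+\alpha$, $U\cup Z$, $V+\beta$ and $V\cup Z$ all have rank $R-\rho$. From
these four values we also obtain
\[
r(U+\alpha+p)=r(U+\alpha+p+q^+)=R,\qquad
r(V+\beta+q)=r(V+\beta+p'+q^+)=R.
\]
Since $q^+$ spans $q$, the third row follows.
\end{proof}

It remains to compute the exchange graphs. Let $Y$ be $A-a+b$ or $B+a-b$, and
let $X_0=Y\cap(U\cup V)$. The elements of $U\cup V$ have rank one, so the
minimum in Proposition~\ref{prop:free}(b) is attained at a set whose
intersection with $U\cup V$ is $X_0$. This leaves $2^6$ candidates. By the
formulas above, their ranks are determined by the values $f_W(X)$ for
\[
X\in\{X_0,\ X_0\cup U,\ X_0\cup V,\ U\cup V\}.
\]
For each such $X$, each of $I$, $J$, $I\cap J$, $I\cup J$ and $T$ has at most
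one element or at least $|V|-1$ elements. Here we use that $\pi(U-u)=V$ for
every $u\in U$, because of the twins. On sets of size at most one, $h$ equals
the size, since $h$ is loopless. On sets of size at least $|V|-1$ it equals
$\rho$, since $V-v$ spans $v$.

The algorithm evaluates the rank formula for every $Y$ with these values in
place of $h$, and outputs the pairs $ab$ for which the result is $R+\rho$. It
runs in polynomial time and uses only $(V,\Gamma,\rho)$.
\end{proof}

\section{Hardness of dependency systems}\label{sec:dep}

We prove Lemma~\ref{lem:dep} in two steps. The first expresses $\Phi$ by
polynomially many rank equations, and the second turns rank equations into
dependencies.

\subsection{From formulas to rank equations}

\begin{lemma}\label{lem:ranks}
From $\Phi$ one can compute in polynomial time a set $S$, a family $\cF$ of
nonempty subsets of $S$ containing $S$ and all singletons, and integers
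$1\le k(X)\le k(S)$ $(X\in\cF)$ written in unary, such that $\Phi$ is
satisfiable if and only if some polymatroid on $S$ agrees with $k$ on $\cF$.
\end{lemma}

\begin{proof}
Encode the literals of $\Phi$ by strings in $\{0,1\}^t$, and reserve one
further string $*$. Let $\cT_\le$ consist of all orderings of the triples
$(\ell,\neg\ell,*)$, where $\ell$ is a literal. Let $\cT_\ge$ consist of
$\cT_\le$ and the clauses of $\Phi$. Call a triple $g=(g_1,g_2,g_3)$ of
functions $\{0,1\}^t\to\mathbb Z$ \emph{feasible} if $g_i(*)=0$ for all $i$,
and $g_1(\ell_1)+g_2(\ell_2)+g_3(\ell_3)$ is at most $1$ on $\cT_\le$ and at
least $1$ on $\cT_\ge$.

A satisfying assignment gives a feasible triple with values in $\{0,1\}$: let
each $g_i$ indicate the true literals. Conversely, a feasible triple has
$g_i(\ell)+g_j(\neg\ell)=1$ whenever $i\ne j$. Hence $g_1,g_2,g_3$ agree on
literals. Declare $\ell$ true if $g_1(\ell)\ge1$. By integrality, exactly one
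of $\ell$ and $\neg\ell$ is true, and every clause contains a true literal.

Membership in $\cT_\le$ or $\cT_\ge$ can be verified by a circuit of
polynomial size, given a clause index as additional input. The usual
translation of circuits into clauses therefore gives 3CNF formulas $C_\le$
and $C_\ge$ of polynomial size, on a common set of $n$ variables, with the
following property. The first $3t$ variables form three registers of length
$t$, and a content of the registers lies in $\cT_\le$ (resp.\ $\cT_\ge$) if
and only if it extends to a satisfying assignment of $C_\le$ (resp.\
$C_\ge$). We regard $C_\le$ and $C_\ge$ as disjoint sets of at least two
clauses each, and put $C=C_\le\cup C_\ge$ and $m=|C|$.

Let $D$ contain a \emph{pair} of elements for each of the $n$ variables, one
element for each truth value. An \emph{assignment} is then a set that meets
every pair in exactly one element. Let $D_1,D_2,D_3\subseteq D$ correspond to
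the registers, and call the other pairs \emph{auxiliary}. For $X\subseteq D$,
let $\Delta(X)$ be the number of pairs that $X$ meets in zero or two
elements. The function $-\Delta$ is submodular.

Suppose that $D'$ is a union of $j$ pairs, and that $\gamma$ maps the
assignments of $D'$ to $\{0,1,2\}$. Extend $\gamma$ by zero to the other
subsets of $D'$, and put
\[
\langle\gamma\rangle(X)=\gamma(X\cap D')-(|X\cap D'|-j)^2
\qquad(X\subseteq D).
\]
This function agrees with $\gamma$ on assignments, and its absolute value is
at most $n^2$. It is submodular. Indeed, for distinct
$x,y\in D'\setminus X$, the quadratic term satisfies the submodular
inequality for $X+x$ and $X+y$ with slack $2$, and at most one of $X$ and
$X+x+y$ restricts to an assignment of $D'$.

For $c\in C$, let $\psi_c=\langle\gamma_c\rangle$, where $\gamma_c$ is
defined on the assignments of the variables of $c$, and equals $2$ if $c$ is
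violated and $0$ otherwise. Write $\psi_W=\sum_{c\in W}\psi_c$, and let
$\Lambda=(m+4)n^2$. For any $\{0,1\}$-valued triple $g$ with $g_i(*)=0$, view
$g_i$ as a function on the assignments of $D_i$, and define
\[
\sigma^g=\langle g_1\rangle+\langle g_2\rangle+\langle g_3\rangle
-1-\Lambda\Delta,
\qquad
F^g_W=
\begin{cases}
\psi_W&\text{if } C_\le\not\subseteq W,\\
\sigma^g+\psi_{W\setminus C_\le}&\text{if } C_\le\subseteq W\ne C,\\
-2\Lambda\Delta&\text{if } W=C.
\end{cases}
\]
Every $F^g_W$ is submodular, with absolute value at most $2\Lambda n$. Put
$S=D\cup C$, $\lambda=8\Lambda n$, $\mu=\lambda(m+2n+1)$, and
\begin{equation}\label{eq:rg}
r^g(X\cup W)=F^g_W(X)-\lambda|X||W|+\mu(|X|+|W|)
\qquad(X\subseteq D,\ W\subseteq C).
\end{equation}
Then $r^g(\emptyset)=0$ and (S1) holds. The choice of $\lambda$ gives (S2),
and the choice of $\mu$ makes $r^g$ strictly increasing.

\begin{claim}\label{cl:feasible}
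If the $\{0,1\}$-valued triple $g$ is feasible, then $r^g$ is a polymatroid.
\end{claim}
\begin{proof}
Only (S3) is missing. Using brackets for indicators,
\[
F^g_W=\psi_W-[C_\le\subseteq W]\,(\psi_{C_\le}-\sigma^g)
-[W=C]\,(\sigma^g+\psi_{C_\ge}+2\Lambda\Delta).
\]
The two indicators are supermodular in $W$. So it suffices to show that both
expressions in parentheses are nonnegative at every $X$. If
$\Delta(X)\ge1$, each is at least $\Lambda-(m+3)n^2-1\ge0$. If $X$ is an
assignment, then $-1\le\sigma^g(X)\le2$. By feasibility, $\sigma^g(X)\le0$
when $X$ satisfies $C_\le$, and otherwise $\psi_{C_\le}(X)\ge2$. Similarly,
$\sigma^g(X)\ge0$ when $X$ satisfies $C_\ge$, and otherwise
$\psi_{C_\ge}(X)\ge2$.
\end{proof}

Let $\cF$ consist of the nonempty sets $X\cup W$ of the following two kinds:
\begin{itemize}
\item $|W|\le1$ or $W=C$, and either $|X|\le6$ or $X=D$;
\item $W=C_\le$, and $X$ is $\emptyset$, $D$, some $D_i$, the assignment $*$
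of some $D_i$, or a subset of an auxiliary pair.
\end{itemize}
On these sets $r^g$ does not depend on $g$. Let $k$ be the restriction of
$r^0$ to $\cF$, where $0$ is the zero triple. These data have the required
form. By Claim~\ref{cl:feasible}, they extend to a polymatroid if $\Phi$ is
satisfiable.

For the converse, let $r$ be a polymatroid that agrees with $k$, and define
functions $F_W$ from $r$ by \eqref{eq:rg}. The value $F_W(X)$ is submodular in
$X$ and in $W$ separately. We use the following fact. If $f$ is submodular,
$f(\emptyset)=0$, and $f(D)=\sum_j f(D^j)$ for a partition $(D^j)$ of $D$,
then $f(X)=\sum_jf(X\cap D^j)$ for all $X$. Here ``$\le$'' is subadditivity,
and ``$\ge$'' follows from
$f(D)-f(X)\le\sum_j\bigl(f(D^j)-f(X\cap D^j)\bigr)$.

If $|W|\le1$ or $W=C$, then $F^0_W$ is a sum of functions of disjoint parts
of $D$, each of size at most six. Applying the fact to $F_W-F_W(\emptyset)$
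shows that $F_W=F^0_W$. For $W=C_\le$, apply it to the partition into
$D_1,D_2,D_3$ and the auxiliary pairs. It shows that
\[
F_{C_\le}(X)-\sigma^0(X)=g_1(X\cap D_1)+g_2(X\cap D_2)+g_3(X\cap D_3),
\]
where $g_i$ is the restriction of $F_{C_\le}-\sigma^0$ to the subsets of
$D_i$. These functions are integer-valued, and $g_i(*)=0$.

Let $X$ be an assignment with register contents $\ell_1,\ell_2,\ell_3$. Then
$F_{C_\le}(X)=\sum_i g_i(\ell_i)-1$. Since $F_\emptyset=0$, submodularity in
$W$ gives
\[
F_{C_\le}(X)\le\psi_{C_\le}(X),\qquad
0=F_C(X)\le F_{C_\le}(X)+\psi_{C_\ge}(X).
\]
Thus $\sum_i g_i(\ell_i)$ is at most $1$ if $X$ satisfies $C_\le$, and at
least $1$ if $X$ satisfies $C_\ge$. So $(g_1,g_2,g_3)$ is feasible, and
$\Phi$ is satisfiable.
\end{proof}

\subsection{From rank equations to dependencies}

\begin{proof}[Proof of Lemma \ref{lem:dep}]
Take $(S,\cF,k)$ from Lemma~\ref{lem:ranks}, and let $k_0=k(S)$. The set $V$
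is the disjoint union of the blocks in the table below. For an element $v$ of
a block, $\Gamma(v)$ is the union of the inputs of that block. The
\emph{tests} $T_1,\dots,T_m$ are the following sets of blocks: $X+q_X$ for
each $X\in\cF$, and $\{a_{e,X},b_{e,X},q_{\{e\}}\}$ for each $e\in X\in\cF$.
\[
\begin{array}{ll|c|l}
\text{block}&&\text{size}&\text{inputs}\\ \hline
z&&k_0&c_1,\dots,c_m\\
e&(e\in S)&k(e)&z\\
p_X&(X\in\cF)&k(X)&z\\
q_X&(X\in\cF)&k_0-k(X)&z\\
a_{e,X}&(e\in X\in\cF)&k(e)&b_{e,X},\ p_X\\
b_{e,X}&(e\in X\in\cF)&k(e)&a_{e,X},\ e\\
c_j&(1\le j\le m)&k_0&T_j\text{ and all }c_i\text{ with }i\ne j
\end{array}
\]
Let $\rho=mk_0+\sum_{X\in\cF}\sum_{e\in X}k(e)$. Every block has a nonempty
input and is an input of a nonempty block. So this is a dependency system,
and its size is polynomial.

Suppose that a polymatroid on $S$ agrees with $k$. Add $z$ and each $q_X$ as
free elements in $S$, and each $p_X$ as a free element in $X$, with the ranks
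given in the table. Then $z$ is spanning, $p_X$ spans $X$, and $X+q_X$ spans
$z$. Next add $a_{e,X},b_{e,X}$ as two shares of $e$, for each
$e\in X\in\cF$. Every test now spans $z$. Finally, add $c_1,\dots,c_m$ as
shares of $z$. Each element is spanned by its inputs, and the total rank is
$\rho$. The expansion is a loopless solution of rank $\rho$.

Conversely, let $h$ be a solution of rank at least $\rho$. Let $V_0$ be the
union of $z$ and all blocks $a_{e,X}$. It spans every block other than
$c_1,\dots,c_m$. Fix $j$, and let $V_j=\bigcup_{i\ne j}c_i$. The set
$V_0\cup V_j$ is spanning and has exactly $\rho$ elements, so it is a base.
In particular, $V_0$ is independent and $V_j$ is skew to it. Now $T_j$
together with $V_j$ spans $c_j$, and hence $z$. Since $V_0$ spans both $T_j$
and $z$, it follows that $T_j$ alone spans $z$.

For the test $X+q_X$, this gives $h(X)\ge k(X)$, where $h(X)$ denotes the
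rank of the union of the blocks in $X$. For the reverse inequality, fix
$e\in X$ and write $a=a_{e,X}$, $b=b_{e,X}$. The set $a\cup b\cup q_{\{e\}}$
has $k_0+k(e)$ elements and spans the independent set $a\cup z$ of the same
size. So $a\cup b$ is independent. It is spanned by $a\cup e$, which has the
same size, and therefore $a\cup b$ spans $e$. Thus $b\cup p_X$ spans both $a$
and $e$, and
\[
k(e)+h(p_X)\ge h(b\cup p_X)\ge h(a\cup e\cup p_X)=k(e)+h(e\cup p_X).
\]
The equality holds because $a$ is independent and skew to $z$. So $p_X$ spans
every $e\in X$, which gives $h(X)\le k(X)$. Hence $X\mapsto h(X)$ is a
polymatroid on $S$ that agrees with $k$, and $\Phi$ is satisfiable.
\end{proof}

\section{Weighted exchange inequalities}\label{sec:weights}

In this section we prove Theorem~\ref{thm:weights}. Membership in $\NEXP$
again follows by guessing the rank function. For hardness, we reduce from
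Theorem~\ref{thm:main}(b). The difficulty is that one weight function has to
control both exchange graphs. We handle this by enlarging the $K_4$ example
of the introduction, in which the two graphs avoid different pairs.

Let $G_A,G_B\subseteq A^\circ\times B^\circ$ be an instance, with
$|A^\circ|=|B^\circ|=n\ge1$. Let $A_1,A_2,B_2$ be copies of $A^\circ$, let
$B_1$ be a copy of $B^\circ$, and let $A_0,B_0$ be further sets of size $n$.
Put $A=A_0\cup A_1\cup A_2$ and $B=B_0\cup B_1\cup B_2$. Pairs in
$A_1\times B_1$ or $A_2\times B_2$ are \emph{straight}, and pairs in
$A_1\times B_2$ or $A_2\times B_1$ are \emph{crossed}. Both kinds are called
\emph{inner}. An inner pair is \emph{permitted} if it is one of the
following:
\begin{itemize}
\item a copy in $A_1\times B_1$ of an edge of $G_A$;
\item a copy in $A_2\times B_1$ of an edge of $G_B$;
\item a pair in $(A_1\cup A_2)\times B_2$ of two copies of the same element.
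\end{itemize}
Let $\varepsilon=5n$ and $\Omega=10n^2$. Define $w_0$ blockwise by
\[
\begin{array}{c|ccc}
&B_0&B_1&B_2\\ \hline
A_0&-\varepsilon&0&0\\
A_1&0&0&\Omega\\
A_2&0&\Omega&0
\end{array}
\]
Obtain $w$ from $w_0$ by adding $1$ on the straight pairs that are not
permitted, and subtracting $1$ on the crossed pairs that are not permitted.
The values of $w$ lie in $\{-\varepsilon,0,1,\Omega-1,\Omega\}$. Let
$d=\Omega n$. The next two lemmas prove the theorem.

\begin{lemma}
If the instance is positive, then $\delta(w)\ge d$.
\end{lemma}
\begin{proof}
Let $h$ be a matroid on $A^\circ\cup B^\circ$ that solves the instance. For
$X\subseteq A_1\cup A_2\cup B_1\cup B_2$, let $X_1,X_2,X_3\subseteq A^\circ$
and $Y\subseteq B^\circ$ be the originals of its elements in $A_1,A_2,B_2$
and $B_1$, respectively. Let $T=X_1\cap X_2\cap X_3$. With two new elements
$\alpha,\beta$, define
\begin{align*}
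r(X)&=|X_1|+|X_2|+|X_3|-|T|+h(T\cup Y),\\
r(X+\alpha)&=n+h(X_1\cup Y)+|X_2\cup X_3|,\\
r(X+\beta)&=n+h(X_2\cup Y)+|X_1\cup X_3|,\\
r(X+\alpha+\beta)&=2n+h(X_1\cup X_2\cup X_3\cup Y).
\end{align*}
Up to a constant, each line is a matroid rank function of $X$. In particular,
the first arises from $h$ by replacing each element of $A^\circ$ with three
elements in series. This gives (S1).

Adding an element leaves the first line unchanged only if its original is
spanned by $T\cup Y$ and, when the original is in $A^\circ$, its other two
copies are present. In that case the second and third lines are unchanged
too. If either of those is unchanged, then so is the fourth. This gives (S2).

For (S3), put $j=|X_3\setminus(X_1\cup X_2)|$ and add the two relations
\begin{align*}
h(X_1\cup Y)+h(X_2\cup Y)&\ge h(T\cup Y)+h(X_1\cup X_2\cup X_3\cup Y)-j,\\
|X_2\cup X_3|+|X_1\cup X_3|&=|X_1|+|X_2|+|X_3|-|T|+j.
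\end{align*}
All four lines have maximum $3n$, attained at the full set $X$. So $r$ is a
polymatroid.

Expand $\alpha$ to $A_0$ and $\beta$ to $B_0$. The second line shows that $A$
is a base and that all inner edges of $E_A$ are permitted straight pairs.
Hence every perfect matching of $E_A$ has weight at most $0$. The third line
shows that $B$ is a base and that all inner edges of $E_B$ are permitted
crossed pairs. A perfect matching with $i$ edges in $A_0\times B_0$ has $n+i$
inner edges. If it lies in $E_B$, its weight is therefore
$\Omega(n+i)-\varepsilon i\ge d$.
\end{proof}

\begin{lemma}
If $\delta(w)\ge d$, then the instance is positive.
\end{lemma}
\begin{proof}
Among the matroids with bases $A,B$ and $\gap(M,w)\ge d$, choose $M$ with the
fewest bases.

\begin{claim}\label{cl:covered}
In each of $E_A$ and $E_B$, every edge lies in a perfect matching.
\end{claim}
\begin{proof}
Suppose that $ab\in E_A$ lies in none. By Hall's theorem, there is a set
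$B'\subseteq B-b$ whose neighborhood $A'$ contains $a$ and has size $|B'|$.
Both $A'$ and $B'$ are bases of $F=A'\cup B'$. Hence $A$ and $B$ are bases of
$M|F\oplus M/F$. Every base of this matroid is a base of $M$, so its gap is
at least that of $M$. But $A-a+b$ is not one of its bases, which contradicts
the choice of $M$. The proof for $E_B$ is the same.
\end{proof}

Say that a perfect matching has \emph{type} $(i_0,i_1,i_2)$ if it matches
$A_j$ onto $B_{i_j}$ for $j=0,1,2$.

\begin{claim}\label{cl:greene}
The maximum weight of a perfect matching of $E_A$ is $0$, and it is attained
by matchings of both types $(1,0,2)$ and $(2,1,0)$. The minimum for $E_B$ is
$d$, and it is attained by matchings of both types $(2,0,1)$ and $(1,2,0)$.
Moreover, $A_1\cup B_1\cup B_2$ is a base, and so is $A_0\cup B_0\cup C$ for
each $C\in\{A_1,A_2,B_1,B_2\}$.
\end{claim}
\begin{proof}
By Proposition~\ref{prop:exchange}(b), there is $Y\subseteq B$ such that
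$(A\setminus A_1)\cup Y$ and $(B\setminus Y)\cup A_1$ are bases. Compare each
of these with $A$ and with $B$ using Proposition~\ref{prop:exchange}(a). We
obtain perfect matchings $N_A\subseteq E_A$ and $N_B\subseteq E_B$ that both
match $A_1$ onto $Y$. Let $Y_A$ and $Y_B$ be the sets of partners of $A_0$ in
$N_A$ and $N_B$.

Let $\tau\colon B\to\mathbb Z$ be the row of $A_0$ minus the row of $A_2$ in
the table for $w_0$. Its values on $B_0,B_1,B_2$ are
$-\varepsilon,-\Omega,0$, and
\[
w_0(N_B)-w_0(N_A)=\tau(Y_B)-\tau(Y_A).
\]
Unless $Y_A=B_1$ and $Y_B=B_2$, this is at most $d-\varepsilon$. The weights
$w$ and $w_0$ differ by at most $2n$ on any perfect matching, while
$w(N_B)-w(N_A)\ge d$ and $\varepsilon>4n$. Hence $Y_A=B_1$ and $Y_B=B_2$, and
consequently $Y=B_0$.

So $N_A$ has type $(1,0,2)$ and $N_B$ has type $(2,0,1)$. These types imply
$w(N_A)\ge0$ and $w(N_B)\le d$. As the gap is at least $d$, both are
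equalities and both matchings are optimal. We have also shown that
$A_0\cup B_0\cup A_2$ and $A_1\cup B_1\cup B_2$ are bases.

Interchanging the indices $1$ and $2$ gives the other two types and the base
$A_0\cup B_0\cup A_1$. Finally, the table for $w_0$ is symmetric, so we can
repeat the argument with columns in place of rows. It shows that the set
exchanged with $B_1$, or with $B_2$, in Proposition~\ref{prop:exchange}(b)
must be $A_0$. This gives the last two bases.
\end{proof}

\begin{claim}\label{cl:pattern}
All inner edges of $E_B$ are permitted crossed pairs, and all inner edges of
$E_A$ are permitted straight pairs.
\end{claim}
\begin{proof}
A perfect matching that contains a crossed pair has weight at least
$\Omega-1-\varepsilon n>0$. By Claims~\ref{cl:covered} and~\ref{cl:greene},
$E_A$ has no crossed edge. In particular, $A_0\cup A_1$ spans $B_1$.

Define the cost $c(ab)$ to be $w(ab)-\Omega$ on inner pairs, $w(ab)+\Omega$
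on $A_0\times B_0$, and $0$ on all other pairs. Every perfect matching $N$
has $c(N)=w(N)-d$. The cost is $0$ on permitted crossed pairs and negative on
all other inner pairs. So for the first assertion it is enough to show that
$c\ge0$ on $E_B$.

By linear programming duality for bipartite perfect matchings, there is
$y\colon A\cup B\to\mathbb R$ such that
\[
y(b)-y(a)\le c(ab)\qquad(ab\in E_B),
\]
with equality on the edges of all optimal perfect matchings. The two optimal
matchings of Claim~\ref{cl:greene} have total cost $0$ and no edge of
positive cost. So each of their edges joins elements with the same value of
$y$. Together they link all six classes $A_i,B_i$. Therefore $y$ takes the
same multiset of values on each class.

Every edge $ab\in E_B$ outside $A_0\times B_0$ has $y(b)\le y(a)$, since its
cost is nonpositive. We show that this also holds inside $A_0\times B_0$. Fix
$a\in A_0$. For each class, let a prime denote the subset where $y\le y(a)$.
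These six subsets have a common size $j$. By what we know about $E_B$,
\[
B_0'\cup B_1'\cup B_2'\text{ spans }A_1',\qquad
B_0\cup B_1'\cup B_2'\text{ spans }A_0'.
\]
Hence $A_0'\cup A_1'\cup B_1'\cup B_0$ has rank at most $n+2j$. The set $B_0$
is skew to $A_0\cup A_1$, which spans $B_1$. So $A_0'\cup A_1'\cup B_1'$ has
rank at most $2j$. By Claim~\ref{cl:greene}, $A_1'\cup B_1'$ is independent,
and thus it spans $A_0'$. It follows that $B_0'\cup B_1'\cup B_2'$ spans $a$.
So every neighbor $b$ of $a$ has $y(b)\le y(a)$.

We have shown that $y(b)\le y(a)$ on all of $E_B$. Since $y(A)=y(B)$ and
every edge lies in a perfect matching, equality holds on every edge. Hence
$c\ge0$ on $E_B$, which proves the first assertion.

In particular, $B_0\cup B_2$ spans $A_1$. Now repeat the last three
paragraphs for $E_A$ with the cost $c=-w$, letting
$(B_0,B_2,B_1,A_0,A_1,A_2)$ take the roles of $(A_0,A_1,A_2,B_0,B_1,B_2)$.
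This cost is nonpositive outside $A_0\times B_0$, and among inner pairs it
vanishes exactly on the permitted straight ones. Claim~\ref{cl:greene}
supplies two optimal matchings of cost $0$ that link the six classes. It also
shows that $A_0$ is skew to $B_0\cup B_2$ and that $B_2\cup A_1$ is
independent. We conclude that $c\ge0$ on $E_A$, which is the second
assertion.
\end{proof}

Contract $A_0\cup B_0$. By Claim~\ref{cl:greene}, each of $A_1,A_2,B_1,B_2$
is a base of the resulting matroid. Let $a\in A^\circ$. By
Claim~\ref{cl:pattern}, its copy in $A_2$ spans its copy in $B_2$, which in
turn spans its copy in $A_1$. So the three copies are parallel. By the same
claim, each element of $B_1$ is spanned by its $G_A$-neighbors in $A_1$, and
each element of $A_2$ is spanned by its $G_B$-neighbors in $B_1$. The
restriction to $A_1\cup B_1$ therefore solves the instance.
\end{proof}

\section{Conclusion}

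One exchange graph of a pair of bases is characterized by the existence of a
perfect matching. For the two graphs together, recognition is
$\NEXP$-complete, and neither answer has short certificates in general. The
same is true of deciding whether \eqref{eq:cky} can fail by a given amount
for given integer weights. Further relations between the two graphs may well
be found for structured weights, as \eqref{eq:cky} was for linear orders. By
Corollary~\ref{cor:nogood}, no efficiently checkable collection of them can
be complete.

In Theorem~\ref{thm:weights}, the threshold $d$ is part of the input and the
weights grow with $|A|$. Two cases that are natural for voting are left open.
Can the weight functions with $\delta(w)=0$, for which \eqref{eq:cky} holds
in every matroid, be recognized in polynomial time? And how hard is it to
compute $\delta(w)$ when $w$ has values in $\{0,1\}$, that is, when the
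linear order in \eqref{eq:cky} is replaced by a partial order?

\end{document}
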